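\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[algoruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\items}{\mathcal{I}}
\newcommand{\opt}{\mathit{OPT}}
\newcommand{\Range}{\textup{\textsc{Range}}}
\newcommand{\Spine}{\textup{\textsc{Spine}}}
\newcommand{\Split}{\textup{\textsc{Split}}}

\title{Tight Bounds for the Online Bin Packing Problem\\ with Nested Setups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Bin Packing Problem with Nested Setups} (BPPNS), items belong to a hierarchy of classes, and every class present in a bin takes up a setup weight and charges a setup cost. With one level of classes this is the \emph{Bin Packing Problem with Setups} (BPPS), on which Next Fit, First Fit, Best Fit and Worst Fit are known to have unbounded ratios. We give a deterministic polynomial-time online algorithm that is $O(\alpha(h))$-competitive for arbitrary hierarchies, weights and costs, where $h$ is the depth of the hierarchy and $\alpha$ is the inverse Ackermann function. The ratio is thus constant for the BPPS and for every fixed depth. We show that no online algorithm, even a randomized one, improves on this bound by more than a constant factor. We then find exact constants for deterministic algorithms when setups are light, meaning that the setups required by any one item amount to at most a fraction $\delta$ of the capacity and cost of a bin. As $\delta\to0$, the best asymptotic competitive ratio tends to $2$ for the BPPS and to $4$ for hierarchies of unrestricted depth.
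\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\items$ be a set of $n$ \emph{items}, to be packed into bins of capacity $d\in\mathbb Z_{\ge1}$ and cost $r\in\mathbb Z_{\ge1}$. The items are the leaves of a rooted tree, called the \emph{hierarchy}, whose other non-root nodes are the \emph{classes}. Every node $v$ has a weight $s_v$ and a cost $f_v$. For a class, these are its \emph{setup weight} and \emph{setup cost}, both in $\mathbb Z_{\ge0}$. An item has a positive integer weight and cost $0$. The root has weight $0$ and cost $r$. The \emph{depth} $h$ is the largest number of classes above an item.

A set $S\subseteq\items$ \emph{activates} the set $T(S)$ of all nodes on the paths from the root to its items. Its \emph{load} and its \emph{cost} are
\[
\ell(S):=\sum_{v\in T(S)}s_v,\qquad f(S):=\sum_{v\in T(S)}f_v .
\]
The set fits in a bin if $\ell(S)\le d$, and every single item is assumed to fit. The \emph{Bin Packing Problem with Nested Setups} (BPPNS) asks for a partition of $\items$ into sets that fit, of minimum total cost. We write $\opt(I)$ for this minimum on an instance $I$. In the \emph{online} problem only $d$ and $r$ are known at the start. Each item arrives together with the classes above it, and must be assigned irrevocably to a bin before the next item is revealed.

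If there are no classes, the BPPNS is the classical Bin Packing Problem (BPP). If every item has exactly one class, it is the \emph{Bin Packing Problem with Setups} (BPPS), introduced by \citet{BPPSa} for applications in production and logistics. \citet{BPPSb} give an offline $2$-approximation algorithm for the BPPS. They also prove that Next Fit, First Fit, Best Fit and Worst Fit have unbounded ratios on it, already with unit-weight items and no setup costs. Their algorithm needs to see each class in full before packing it, so the question of what can be achieved online remains.

With zero setup costs, the BPPNS is the tree model of virtual machine packing, in which machines on one server share memory pages. \citet{SSS11} introduced this model and gave a $3$-approximation algorithm. It can also be read as distance-constrained vehicle routing on a tree. For that problem, \citet{NR12} obtain the factor $2$, and \citet{DMZ23} obtain a factor close to $1.691$ in pseudo-polynomial time. These three algorithms are offline. \citet{RG17} study online sharing-aware versions of the classical packing rules. If moreover the classes form a single chain, one obtains bin packing with \emph{fragile objects} \citep{BLS09}. For its online version, \citet{CCYZZ07} prove a lower bound of $2$, and obtain constant asymptotic ratios when the largest fragility is a bounded multiple of the smallest.

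Two other online problems involve classes. In class-constrained bin packing, a bin may hold only a given number of classes. \citet{ST04} show that $2$ is the best ratio for unit-size items, and \citet{EIL10} treat general sizes. In colored bin packing, \citet{TX15} prove that no online algorithm keeps both the number of bins and the spread of every color within constant factors of their optima. In view of this, our algorithms use the setup costs to decide which classes may be spread, unlike the cost-oblivious algorithms of \citet{BPPSb}.

We are not aware of an earlier online algorithm with a constant ratio for the BPPS, or with a nearly constant ratio for general hierarchies. This paper determines the best online ratio for the whole family up to a constant factor. It also determines the best deterministic asymptotic ratio exactly in the limit of light setups.

Section~\ref{sec:prelim} fixes the performance measures and the tools. Section~\ref{sec:negative} shows that every online algorithm, deterministic or randomized, has ratio $\Omega(\alpha(h))$, where $\alpha$ is the inverse Ackermann function. Section~\ref{sec:algorithm} contains the main result, Theorem~\ref{thm:main}: a deterministic polynomial-time algorithm has ratio $O(\alpha(\min\{h,n,d\}))$ on arbitrary hierarchies with arbitrary setup weights and costs. Section~\ref{sec:light} considers instances in which the setups of each item are small compared with a bin. As they become smaller, the best deterministic asymptotic ratio tends to $2$ for the BPPS and to $4$ for the BPPNS (Theorem~\ref{thm:light}). Section~\ref{sec:conclusions} lists open questions.

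\section{Performance measures and classical tools}\label{sec:prelim}

Let $\mathcal A(I)$ be the cost paid by an online algorithm $\mathcal A$ on an instance $I$. For a randomized algorithm it is the expected cost, the instance being fixed in advance. Let $\nu(I)$ be the smallest number of bins in an optimal solution. Following \citet{BPPSb}, the \emph{absolute} and \emph{asymptotic competitive ratios} of $\mathcal A$ on a family of instances are
\[
R_{\mathcal A}:=\sup_I\frac{\mathcal A(I)}{\opt(I)},\qquad
R^\infty_{\mathcal A}:=\lim_{k\to\infty}\ \sup_{I:\,\nu(I)\ge k}\frac{\mathcal A(I)}{\opt(I)} .
\]
Ratios are absolute unless stated otherwise. For the BPP, the best deterministic absolute ratio is $5/3$ \citep{BBDSS19}, and the best asymptotic one lies between $1.542$ and $1.579$ \citep{BBDEL18,BBDEL21}. We need only the elementary bounds for Next Fit. It packs pieces of total size $Z$ into at most $2Z+1$ unit bins, and into at most $Z/(1-z)+1$ unit bins if no piece exceeds $z<1$.

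\medskip
For integers $x\ge1$ and $k\ge0$, let
\[
A_0(x):=x+1,\qquad A_{k+1}(x):=\underbrace{A_k(A_k(\cdots A_k}_{x\text{ times}}(x)\cdots)),\qquad
\alpha(N):=\min\{k\ge1:A_k(2)\ge N\}.
\]
Each $A_k$ is increasing and satisfies $A_k(x)>x$. We have $A_1(x)=2x$, $A_2(x)=x2^x$ and $A_3(2)=2048$, while $A_4(2)$ exceeds a tower of $2048$ twos. For $k\ge1$, $A_{k+1}(2)=A_k(A_k(2))\ge2A_k(2)$. Hence $A_k(2)\ge2^{k+1}$ and $\alpha(2N)\le\alpha(N)+1$. Since $A_k$ is evaluated by repeated doubling when $k\ge1$, the value $\min\{A_k(x),y\}$ can be computed in time polynomial in $k$ and in the encoding lengths of $x$ and $y$.

\medskip
Order the children of every node by the time of their first appearance, and let $\prec$ be the resulting depth-first order of the items. An arrival does not change the relative order of the earlier items. We write $S\prec S'$ if all items of $S$ precede all items of $S'$. A node \emph{splits} $S$ if it is activated by some, but not all, of the items of $S$. The items that activate a given node form an interval of $\prec$, which has two consequences.
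\begin{itemize}
\item[(O1)] If $S_1\prec\dots\prec S_k$, a node can split only the first and the last of the sets $S_i$ that activate it.
\item[(O2)] Let $X$ be an interval of a set $Y$ of items. A node activated by both $X$ and $Y\setminus X$ lies strictly above the first or the last item of $X$.
\end{itemize}
Two of our algorithms keep a growing set of items partitioned into intervals, called \emph{blocks}, in the way a B-tree keeps its keys \citep{BM72}. Initially there is one empty block. A new item \emph{joins} the block of its predecessor in the set, or the first block if it has no predecessor.

\medskip
Finally, a \emph{fragile object} is a pair $(w,\varphi)$ with \emph{weight} $w>0$ and \emph{fragility} $\varphi\ge w$. A set of objects fits in a bin if its total weight is at most its smallest fragility. If the classes form a chain, an item behaves exactly like an object whose fragility is $d$ minus the total setup weight above the item.

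\section{Unbounded worst-case performance of online algorithms on BPPNS instances}\label{sec:negative}

We first show that no online algorithm has a ratio independent of the depth. The instances consist of several stages. In each stage, items of decreasing fragility arrive until a random moment. The last item limits the capacity of whichever bin receives it. The next stage is so long that the bins limited in this way can absorb only a small part of it, so one more bin is likely to be spoiled.

\begin{theorem}\label{thm:lower}
For every $N\ge1$, every deterministic or randomized online algorithm has ratio at least $(\alpha(N)-5)/2$ on the instances with $h,n,d\le N$. This holds even with unit item weights, unit setup weights and zero setup costs.
\end{theorem}

\begin{proof}
Let $K:=\alpha(N)-4$. We may assume $K\ge2$. Set
\[
P_0:=A_{K+2}(2)\ge2^{K+3}\ge K^3,\qquad d:=A_{K+2}(P_0)=A_{K+3}(2)<N,\qquad r:=1 .
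\]
The classes form a chain with unit setup weights and zero setup costs. For $1\le\varphi<d$, an \emph{item of fragility $\varphi$} is a unit-weight child of the $(d-\varphi)$-th class. A set of items fits if and only if its cardinality is at most its smallest fragility.

We draw a random instance in $K$ stages. In stage $t$, let $P:=P_{t-1}$ and define
\[
x_0:=P,\qquad x_{j+1}:=A_{K+2-t}(x_j)\quad(0\le j<P).
\]
Choose $J$ uniformly in $\{0,\dots,P-1\}$. Release one item of fragility $\lfloor x_j/K^2\rfloor$ for each $j=P-1,P-2,\dots,J$, in this order. Call the last of these items \emph{marked}, and set $P_t:=x_J\ge P_{t-1}$.

Let $Q_t:=A_{K+2-t}(P_t)$. Then $Q_0=d$, and in stage $t$ we have $Q_t=x_{J+1}\le x_P=Q_{t-1}$. All fragilities therefore lie between $K$ and $d-1$. In particular, the $K$ marked items fit in one bin. An unmarked item of stage $t$ has fragility at least
\[
\lfloor Q_t/K^2\rfloor\ge\lfloor Q_K/K^2\rfloor=\lfloor P_K2^{P_K}/K^2\rfloor\ge KP_K\ge n,
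\]
so the unmarked items fit in a second bin. Thus $\opt(I)\le2$. Moreover, $h<d$ and $n\le KP_K\le Q_K\le d$.

Fix a deterministic algorithm and the outcome of the first $t-1$ stages. Fewer than $K$ bins contain a marked item, and each of them can hold at most $P/K^2$ items. If all $P$ candidate items of stage $t$ were released, at most $P/K$ of them would enter these bins. The decision on a candidate does not depend on whether the stage ends with it. Hence, with probability at least $1-1/K$, the new marked item enters a bin with no earlier marked item. The expected number of bins is at least $K-1$. Averaging extends this bound to randomized algorithms, so some instance in the support has ratio at least $(K-1)/2$.
\end{proof}

\begin{remark}\label{rem:replicate}
The bound also holds for the asymptotic ratio on instances of depth at most $N$. Double the capacity and release $\vartheta$ independent copies of the random instance, each below its own class of setup weight $d$. Items of different copies cannot share a bin. The optimum uses between $\vartheta$ and $2\vartheta$ bins, and the algorithm uses at least $\vartheta(K-1)$ in expectation.
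\end{remark}

\section{Online packing via reservations and block splitting}\label{sec:algorithm}

We now match Theorem~\ref{thm:lower} on arbitrary hierarchies with arbitrary costs. The algorithm has three layers, which we present from the inside out. \Range{} packs fragile objects. \Spine{} handles any hierarchy whose items fit in a constant number of bins. It reserves room for growing subtrees and passes the reservations to \Range{}. Finally, \Split{} cuts a general instance into blocks that fit in three bins and have a controlled cost, and runs \Spine{} on each block.

\paragraph{Fragile objects.}
For a sequence $\sigma$ of objects, let $W(\sigma)$ be its total weight, and let $W(\sigma,x)$ be the total weight of its objects of fragility at most $x$.

\begin{definition}\label{def:safe}
Let all fragilities in $\sigma$ be at least $P>0$. Let $q(\sigma):=\min\{x:W(\sigma,x)>P\}$, with $q(\sigma):=+\infty$ if $W(\sigma)\le P$. The sequence is \emph{$P$-safe} if $W(\sigma)\le q(\sigma)$.
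\end{definition}

The objects of fragility less than $q(\sigma)$ weigh at most $P$ in total. Deleting objects cannot increase $W$ or decrease $q$, so subsequences of a $P$-safe sequence are $P$-safe. To pack such a sequence, we search for a threshold between $W$ and $q$ in a hierarchy of grids. Grids of this kind are familiar from range queries \citep{Yao82,AS87}.

\begin{lemma}\label{lem:safe}
There is an online algorithm that, given $P$, packs every $P$-safe sequence with at most $D$ distinct fragilities into $O(\alpha(D))$ bins. It does not need to know $D$.
\end{lemma}

\begin{proof}
Scale so that $P=1$. Any objects of total weight at most $1$ then fit together. Let $\varphi_t$ be the fragility of object $t$, and let $W_t$ and $q_t$ be the values of $W$ and $q$ for the first $t$ objects. Since all prefixes are safe,
\begin{equation}\label{eq:nested}
W_t\le W_{t'}\le q_{t'}\le q_t\qquad\text{for all }t\le t'.
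\end{equation}
The objects with $\varphi_t<W_t$ have fragility below the final value of $q$. They weigh at most $1$, and we put them all in one bin. They still count in $W_t$ and $q_t$. It remains to place the objects with $\varphi_t\ge W_t$.

\emph{The two-bin rule.} Consider a time interval in which $W_t\ge a$. Suppose that we have non-increasing thresholds $\theta_t\in[W_t,q_t]$ taking at most $a$ distinct values. Put object $t$ in a first bin if $\varphi_t\ge\theta_t$, and in a second bin otherwise. At time $t$ the first bin has weight at most $W_t\le\theta_t$, and all its fragilities are at least $\theta_t$. The objects sent to the second bin under one threshold value have fragility below $q_t$, where $t$ is the last time at which that value is used. They therefore weigh at most $1$. So the second bin has weight at most $a$, and all its fragilities are at least $a$. Both bins are feasible.

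Suppose first that we know some $k\ge1$ with $D\le N:=A_k(2)$. The objects with $W_t\le2$ need at most three bins: one for those with $W_t\le1$, one for the next object, and one for the rest. The objects with $W_t>N$ need two bins, by the two-bin rule with $a=N$ and $\theta_t=q_t$, because $q_t$ is then one of the $D$ fragilities.

While $2<W_t\le N$, the algorithm is in a \emph{state} $(j,a)$, initially $(k,2)$. We maintain the invariant that $a<W_t\le A_j(a)$ for all remaining times of this period. If $j\ge1$, define the grid
\[
\tau_0:=a,\qquad\tau_{i+1}:=A_{j-1}(\tau_i)\quad(0\le i<a),
\]
so that $\tau_a=A_j(a)$. Let $\theta_t$ be the largest grid point not exceeding $q_t$. As long as $W_t\le\theta_t$, we have $\theta_t\in\{\tau_1,\dots,\tau_a\}$, and we apply the two-bin rule. Let $t$ be the first time with $W_t>\theta_t$, and write $\theta_t=\tau_i$. The invariant gives $i<a$, and \eqref{eq:nested} gives
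\[
\tau_i<W_{t'}\le q_t<\tau_{i+1}=A_{j-1}(\tau_i)\qquad\text{for all }t'\ge t .
\]
We move to state $(j-1,\tau_i)$, which satisfies the invariant, and process object $t$ there with new bins. In a state $(0,a)$, the objects after the first weigh less than $1$, so two bins suffice here as well. At most $k+1$ states occur, and at most $2k+8$ bins are used in total.

If $D$ is unknown, start with $k=1$. Whenever the number of distinct fragilities seen exceeds $A_k(2)$, double $k$ and restart the algorithm from the current object. Each restart receives a safe sequence, and the last value of $k$ is less than $2\alpha(D)$. Summing $2k+8$ over the values of $k$ proves the claim.
\end{proof}

\Range{} accepts any sequence of objects with fragilities at least $1$. It keeps a partition of $[1,+\infty)$ into \emph{ranges} $[P,Q)$, initially a single one. Each range has a current \emph{run} of objects, packed into its own bins by Lemma~\ref{lem:safe} with parameter $P$. A new object is appended to the run of the range that contains its fragility. If the run is no longer $P$-safe, the object receives a bin of its own and the run \emph{ends}. In this case, let $q\in[P,Q)$ be the value of Definition~\ref{def:safe} for the run, including its last object. If $4q\le Q$, the range is divided into $[P,2q)$ and $[2q,Q)$. The range, or each of its two parts, then starts an empty run.

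We say that $\sigma$ is \emph{$m$-covered} if there are at most $m$ positive numbers $C_1,C_2,\dots$ such that
\begin{equation}\label{eq:cover}
W(\sigma,x)\le\sum_{j:\,C_j\le x}C_j\qquad\text{for all }x>0 .
\end{equation}

\begin{lemma}\label{lem:range}
\Range{} packs every $m$-covered sequence with at most $D$ distinct fragilities into $O(m\,\alpha(D))$ bins.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:safe}, it suffices to show that there are $O(m)$ runs.

Every range $[P,Q)$ created by a division has $Q\ge2P$, and the objects of $\sigma$ with fragility below $Q$ weigh more than $P/2$. For a lower part, the second property follows from the definition of $q$. For an upper part $[2q,Q)$, it holds because the ended run weighs more than $q$. Suppose that some division takes place, and consider the final ranges. At most $m$ of them contain a number $C_j$. For each of the others, \eqref{eq:cover} gives
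\[
\frac12<\sum_{j:\,C_j<P}\frac{C_j}{P}.
\]
The left endpoints at least double from one range to the next. When we add these inequalities, each $j$ thus contributes less than $2$. Hence there are at most $5m$ final ranges.

A run that ends without a division has weight greater than $q>Q/4$ and fragilities below $Q$. The sum of $w/\varphi$ over its objects exceeds $1/4$. Over the whole sequence,
\[
\sum\frac w\varphi=\int_0^\infty\frac{W(\sigma,x)}{x^2}\,dx\le\sum_jC_j\int_{C_j}^\infty\frac{dx}{x^2}\le m .
\]
So at most $4m$ runs end without a division, at most $5m$ end with one, and at most $5m$ never end.
\end{proof}

\paragraph{Hierarchies that fit in few bins.}
\Spine{} ignores costs and sees only the nodes activated by the items given to it. It first makes the hierarchy binary. A node $v$ whose children appear in the order $u_1,u_2,\dots$ is replaced by a downward path $v_1,v_2,\dots$, with $u_j$ attached to $v_j$. The node $v_1$ has weight $s_v$ and the others have weight $0$. This can be done online, and it changes no load.

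The \emph{residual capacity} $\rho(v)$ is $d$ minus the weight of the path from the root to $v$, including $v$. It is at least $1$ unless $v$ is an item. When $\rho(v)\ge1$, let $\varphi(v)$ be the largest power of two not exceeding $\rho(v)$. Let $\omega(u)$ be the current weight of the subtree rooted at $u$, including $u$. The root is \emph{thick}, and a node $u$ with parent $v$ is \emph{thick} if
\[
\omega(u)>\rho(v)/4 .
\]
A thick node stays thick. Its parent is thick too, because $\omega(v)\ge s_v+\omega(u)>(s_v+\rho(v))/4$, and $s_v+\rho(v)$ is the residual capacity of the parent of $v$.

The thick nodes are partitioned into downward paths called \emph{spines}. The last node of a spine is its \emph{tip}. Initially the root is the only spine. The nodes that become thick on an arrival all lie on the path to the new item, so they form a path hanging from an older thick node. If that node is a tip, we append the path to its spine. Otherwise the path becomes a new spine. The tips are therefore exactly the thick nodes with no thick child.

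After this update, the new item $i$ receives a bin of its own if it is thick. Otherwise, let $v$ be its lowest thick ancestor, let $\pi$ be the spine of $v$, and let $u$ be the child of $v$ on the path to $i$.
\begin{itemize}
\item If $v$ is the tip of $\pi$, then $i$ goes into the most recent \emph{tip bin} of $\pi$. A new tip bin is opened if there is none or if $i$ does not fit.
\item If $v$ is not the tip, then $i$ goes into the bin holding the most recent \emph{slot} of $u$. If there is none, or if its size is less than $\omega(u)$, we first create a new slot. Its size $z$ is the smallest power of two with $z\ge\omega(u)$. Its bin is chosen by passing the object $(z,\varphi(v))$ to a copy of \Range{} dedicated to $\pi$.
\end{itemize}
The object is valid, since $z<2\omega(u)\le\rho(v)/2<\varphi(v)$. To check feasibility, consider a bin of \Range{}, and let $v$ be the lowest node of $\pi$ associated with one of its slots. The items of a slot of size $z$ activate weight at most $z$ outside the path from the root to $v$. The load of the bin is thus at most $d-\rho(v)+\varphi(v)\le d$.

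For an instance $I$, let $D(I)$ be the smaller of $n$ and the largest number of distinct values of $\varphi$ on the nodes strictly above one item.

\begin{lemma}\label{lem:spine}
If the items of $I$ can be packed into $b$ bins, then \Spine{} uses $O(b^2\alpha(D(I)))$ bins.
\end{lemma}

\begin{proof}
Fix a packing into $b$ \emph{reference bins}. Spines and subtrees are taken at the end of the input unless we say otherwise.

\emph{There are at most $4b$ spines.} Suppose there are $p\ge2$, with tips $u_1,\dots,u_p$ whose parents are $v_1,\dots,v_p$. The subtrees of the tips are disjoint, and none of them meets the path from the root to any $v_j$. Let $x_j(B)$ be the weight that the reference bin $B$ activates in the subtree of $u_j$. If $x_j(B)>0$, then $\sum_ix_i(B)\le\rho(v_j)$. Hence $\sum_jx_j(B)/\rho(v_j)\le1$. Summing over $B$ gives
\[
p/4<\sum_j\omega(u_j)/\rho(v_j)\le b .
\]
A thick item is a tip, so there are also at most $4b$ thick items.

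Now fix a spine $\pi$. A \emph{branch} is a subtree whose root is not on $\pi$ but is a child of a node of $\pi$. For a reference bin $B$ that activates a node of $\pi$, let $v_B$ be the lowest such node. We use the following fact twice.
\begin{itemize}
\item[($*$)] $B$ meets only branches attached at or above $v_B$, and it activates a total weight of at most $\rho(v_B)$ in them.
\end{itemize}

\emph{There are at most $3b+1$ tip bins for $\pi$.} Take two consecutive tip bins, opened when the tip was $v$ and $v'$, respectively. The items of the first, together with the item that opens the second, have load greater than $d$. All of them lie below $v$. The path from the root to $v'$ weighs $d-\rho(v')$. When the second bin is opened, $v'$ has at most two children and neither is thick, so the nodes strictly below $v'$ weigh at most $\rho(v')/2$. Consequently, the branches attached to the segment of $\pi$ from $v$ (included) to $v'$ (excluded) weigh more than $\rho(v')/2$.

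These segments are disjoint, so at most $b$ of them contain a node $v_B$. Take any other segment, and let $x(B)$ be the weight that $B$ activates in its branches. If $x(B)>0$, then $v_B$ is at or below $v'$, and $0<\rho(v_B)\le\rho(v')$. Hence
\[
\sum_{B:\,x(B)>0}\frac{x(B)}{\rho(v_B)}>\frac12 .
\]
By ($*$), each $B$ contributes at most $1$ to these sums over all segments. There are thus at most $2b$ such segments, and at most $3b$ segments in all.

\emph{The objects of $\pi$ are $8b$-covered.} If $u$ receives a slot for $\pi$, its parent already has another child on $\pi$, so $u$ is the root of a branch. The slots of $u$ have sizes that are distinct powers of two below $2\omega(u)$, so they total less than $4\omega(u)$. The objects of fragility at most $x$ come from branches attached at nodes $v$ with $\varphi(v)\le x$. A reference bin that activates positive weight in such a branch has $1\le\rho(v_B)\le\rho(v)$, and so $\varphi(v_B)\le x$. By ($*$), these objects weigh at most
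\[
4\sum_{B:\,\varphi(v_B)\le x}\rho(v_B)\le8\sum_{B:\,\varphi(v_B)\le x}\varphi(v_B),
\]
where only bins with $\rho(v_B)\ge1$ are counted. This is \eqref{eq:cover} with eight copies of each $\varphi(v_B)$.

The objects of $\pi$ have at most $D(I)$ distinct fragilities. By Lemma~\ref{lem:range}, they occupy $O(b\,\alpha(D(I)))$ bins. Summing over the spines proves the lemma.
\end{proof}

\paragraph{General instances.}
For $j\ge0$, let $\items_j$ be the \emph{group} of items with $2^{j-1}<f(\{i\})\le2^j$. A set $S\subseteq\items_j$ is \emph{oversized} if
\[
\ell(S)>d\qquad\text{or}\qquad f(S)>2^{j+1}.
\]
No single item is oversized, and supersets of oversized sets are oversized. \Split{} keeps each group partitioned into blocks, as shown in Algorithm~\ref{alg:split}. Different copies of \Spine{} use different bins. When a block is cut, the items already packed stay in their bins. They remain members of the new blocks, but they are not given to the new copies.

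\begin{algorithm}[ht]
\caption{Processing of a new item $i$ by \Split{}}\label{alg:split}
let $i$ join a block $X$ of its group\;
\If{$X$ contains two oversized sets $S\prec S'$}{
  cut $X$ into two blocks, its shortest oversized prefix and the remainder\;
  retire the copy of \Spine{} of $X$, and start a new copy for each new block\;
}
give $i$ to the copy of \Spine{} of the block that now contains it\;
\end{algorithm}

The test in line~2 succeeds exactly when $X$ has an oversized prefix and the remainder after the shortest one is oversized too. Hence every block created by a cut is oversized. Moreover, after each step no block contains two oversized sets $S\prec S'$. Indeed, if a new block did, then $X$ would contain three oversized sets in order. Two of them would avoid $i$, contradicting the same property one step earlier.

It follows that each block, after each step, is the union of at most three sets that are not oversized. If it is oversized, take its shortest oversized prefix without the last item, that item, and the remainder. Therefore
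\begin{equation}\label{eq:block}
\text{the items given to one copy in group $j$ fit in three bins and have cost at most }6\cdot2^j .
\end{equation}

Two lemmas bound the number of blocks. The induction in the first one is an adaptation of the heavy-cluster argument of \citet{NR12}.

\begin{lemma}\label{lem:intervals}
If $S_1\prec\dots\prec S_k$, with $k\ge1$, all have load greater than $d$, then every packing of their union uses more than $k/3$ bins.
\end{lemma}

\begin{proof}
Join $i$ and $j$ by an edge if some node splits both $S_i$ and $S_j$. For $i<j$, by (O1), the items activating such a node meet exactly the sets $S_i,\dots,S_j$, and they include all of $S_{i+1},\dots,S_{j-1}$. Two edges $ij$ and $i'j'$ with $i<i'<j<j'$ would therefore give two nodes whose item sets intersect although neither contains the other. This is impossible in a tree. The graph is thus outerplanar, hence $3$-colorable. A largest color class consists of at least $k/3$ sets, no two of which are split by the same node.

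We show by induction on $p\ge1$ that the union of any $p$ sets of this color class needs at least $p+1$ bins. Take a packing of the union into $b$ bins. Let $p_v$ be the number of the $p$ sets that activate $v$, and let $b_v$ be the number of bins that activate $v$. We claim that $b_v\ge p_v$. This is clear if $p_v\le1$. Otherwise we can choose $p_v-1<p$ of the sets that lie entirely below $v$. By induction they occupy at least $p_v$ bins, all of which activate $v$. Consequently,
\[
bd\ge\sum_vs_vb_v\ge\sum_vs_vp_v>pd,
\]
because the last sum is the total load of the $p$ sets.
\end{proof}

\begin{lemma}\label{lem:groups}
Let $b_j$ be the minimum number of bins needed for $\items_j$. Then
\[
\sum_j2^jb_j\le4\,\opt(I)\qquad\text{and}\qquad\sum_jf(\items_j)\le4\,\opt(I).
\]
\end{lemma}

\begin{proof}
Let $B$ be a bin of an optimal solution, and let $j^*$ be the largest index of a group that meets it. Then $f(B)>2^{j^*-1}$. The sum of $2^j$ over the groups that meet $B$ is less than $2^{j^*+1}<4f(B)$. Group $j$ meets at least $b_j$ bins, so summing over $B$ gives the first inequality.

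Let $F(v)$ be the cost of the path from the root to $v$, including $v$. For $t\ge0$, let $N(t)$ be the number of nodes with $F(v)-f_v\le t<F(v)$. No such node is an ancestor of another. Let $N_j(t)$ count those that belong to $T(\items_j)$. Then
\[
f(\items)=\int_0^\infty N(t)\,dt,\qquad f(\items_j)=\int_0^{2^j}N_j(t)\,dt .
\]
Every item $i\in\items_j$ has $F(i)>2^{j-1}$. So, for $t\le t'\le2^{j-1}$, the subtree of each node counted by $N_j(t)$ contains a node counted by $N_j(t')$. Hence $N_j$ is non-decreasing on $[0,2^{j-1}]$, and
\[
f(\items_j)\le2\int_{2^{j-2}}^{2^j}N_j(t)\,dt\le2\int_{2^{j-2}}^{2^j}N(t)\,dt .
\]
Each $t$ lies in at most two of the intervals $[2^{j-2},2^j)$, so $\sum_jf(\items_j)\le4f(\items)$. Finally, $f(\items)\le\opt(I)$, since every node is activated in some bin.
\end{proof}

\begin{theorem}\label{thm:main}
\Split{} is a deterministic polynomial-time online algorithm. On every BPPNS instance $I$, its cost is
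\[
O\bigl(\alpha(\min\{h,n,d\})\bigr)\cdot\opt(I).
\]
If $\ell(\{i\})\le(1-\varepsilon)d$ for every item $i$, where $0<\varepsilon<1$, its cost is also $O(\alpha(1/\varepsilon))\cdot\opt(I)$. The algorithm does not need to know $h$, $n$ or $\varepsilon$.
\end{theorem}

\begin{proof}
Let $p_j$ be the final number of blocks of a nonempty group $\items_j$. We claim that
\begin{equation}\label{eq:blocks}
p_j\le3b_j+2f(\items_j)/2^j .
\end{equation}
This is clear if $p_j=1$. Otherwise all final blocks are oversized. By Lemma~\ref{lem:intervals}, fewer than $3b_j$ of them have load greater than $d$. Each of the others has cost greater than $2^{j+1}$. The nodes that a block activates but that do not split it lie on the path to any one of its items, so they cost at most $2^j$. The nodes that split such a block thus cost more than $2^j$. By (O1), a node splits at most two blocks. Hence there are at most $2f(\items_j)/2^j$ blocks of this kind, which proves~\eqref{eq:blocks}.

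Group $j$ uses $2p_j-1$ copies of \Spine{} in total. By \eqref{eq:block} and Lemma~\ref{lem:spine}, each copy opens $O(\alpha(D(I)))$ bins, and each of these bins costs at most $6\cdot2^j$. By \eqref{eq:blocks} and Lemma~\ref{lem:groups},
\[
\sum_j2^jp_j\le3\sum_j2^jb_j+2\sum_jf(\items_j)\le20\,\opt(I).
\]
The total cost is therefore $O(\alpha(D(I)))\cdot\opt(I)$.

We always have $D(I)\le\min\{h+1,n,d\}$. Under the additional assumption, all residual capacities lie in $[\varepsilon d,d]$, so $D(I)\le\log_2(1/\varepsilon)+2\le2/\varepsilon$. Both bounds follow from $\alpha(2N)\le\alpha(N)+1$.

As for the running time, Lemma~\ref{lem:safe} only compares values of $A_k$ with numbers of polynomial encoding length. Its grids consist of consecutive integers when $j=1$, and at least double at each step when $j\ge2$. So $\theta_t$ is found in polynomial time. All other steps compute loads, costs or sums of weights.
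\end{proof}

\begin{corollary}\label{cor:bpps}
The BPPS, with arbitrary setup weights and setup costs, has a deterministic polynomial-time online algorithm with constant competitive ratio.
\end{corollary}

\begin{corollary}\label{cor:tight}
On BPPNS instances of depth at most $N$, the best competitive ratio is $\Theta(\alpha(N))$, for both deterministic and randomized algorithms. The same holds on instances with $n\le N$, on those with $d\le N$, and on those with $\ell(\{i\})\le(1-1/N)d$ for all items $i$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:main}. For the last family, note that the items in the proof of Theorem~\ref{thm:lower} have fragility at least $2$, so $\ell(\{i\})\le d-1\le(1-1/N)d$.
\end{proof}

Theorem~\ref{thm:main} also applies to online distance-constrained vehicle routing on a tree with positive integer edge lengths, where requests at distinct leaves are assigned irrevocably to vehicles. One takes as $s_v$ twice the length of the edge above $v$. Using setup costs, the objective may include the total distance as well as the number of vehicles.

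\section{Exact thresholds for light setups}\label{sec:light}

By Theorem~\ref{thm:main}, the ratio can be unbounded only if some item, together with its setups, nearly fills a bin. We now turn to the opposite regime. An instance is \emph{$\delta$-light} if, for every item, the classes $c$ above it satisfy
\[
\sum_c\Bigl(\frac{s_c}{d}+\frac{f_c}{r}\Bigr)\le\delta .
\]
The item weights are not restricted. A bin may still spend almost all of its capacity on setups.

\begin{theorem}\label{thm:light}
Let $0<\delta\le10^{-3}$ be known in advance. The best asymptotic competitive ratio of a deterministic online algorithm on $\delta$-light instances lies
\begin{enumerate}
\item[(i)] between $2$ and $2+O(\delta^{1/2})$ for the BPPS;
\item[(ii)] between $4$ and $4+O(\delta^{1/3})$ for the BPPNS with unrestricted depth.
\end{enumerate}
The upper bounds are achieved in polynomial time. The lower bounds hold with unit-weight items and zero setup costs.
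\end{theorem}

The theorem follows from the next two propositions. Part~(i) parallels the bounds of \citet{ST04} for class-constrained packing. The constant in part~(ii) is that of the doubling method \citep{CK06}. Here, however, the lower bound must also hold against algorithms that pool the free space of many classes.

\begin{proposition}\label{prop:lightupper}
For $0<\delta\le10^{-3}$, there are deterministic polynomial-time online algorithms of cost at most $(2+O(\delta^{1/2}))\opt(I)+3r$ on $\delta$-light BPPS instances, and at most $(4+O(\delta^{1/3}))\opt(I)+2r$ on $\delta$-light BPPNS instances.
\end{proposition}

\begin{proof}
Scale weights and costs so that $d=r=1$. Let $g(S)$ be the total cost of the classes activated by $S$, and let $\mu(S):=\ell(S)+g(S)$. Every solution uses at least $\ell(\items)$ bins and pays every setup cost, so $\opt(I)\ge\mu(\items)$.

Call an item \emph{large} if its weight exceeds a parameter $\theta$, and \emph{small} otherwise. Let $W_L$ be the total weight of the large items, and let $M$ be the value of $\mu$ on the set of small items. Then $W_L+M\le\opt(I)$. We pack the large items separately by Next Fit, giving item $i$ the size $\ell(\{i\})$. There are at most $W_L/\theta$ of them, so they cost at most $(2+3\delta/\theta)W_L+1$, setups included. It remains to pack the small items.

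\emph{One level of classes.} Take $\theta:=\delta^{1/2}$. For a bin $B$, let $V_B$, $S_B$ and $G_B$ be its item weight, setup weight and setup cost. A bin is \emph{closed} once its load exceeds $1-\theta-\delta$. A small item whose class is present in an unclosed bin goes into that bin. Otherwise it goes into the \emph{current} bin, which is opened if there is none. A bin stops being current when it is closed or when $2S_B+G_B>1$. Every placement is feasible, each class is present in at most one unclosed bin, and every bin has $2S_B+G_B\le1+2\delta$.

A closed bin satisfies
\[
V_B>1-\theta-\delta-S_B\ge\frac{1+G_B}{2}-\theta-2\delta,
\]
so its cost $1+G_B$ is at most $2V_B/(1-2\theta-4\delta)$. A bin that is neither closed nor current costs $1+G_B<2(S_B+G_B)$, and these bins have disjoint sets of classes. The current bin costs at most $2$. The small items therefore cost at most $2M/(1-2\theta-4\delta)+2$.

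\emph{Arbitrary depth.} Take $\theta:=\delta^{2/3}$ and $\eta:=\delta^{1/3}$. Every small item has $\mu(\{i\})\le\theta+\delta\le\eta$. We keep the small items partitioned into blocks, and each block owns one slot. The initial block owns a slot of size $\eta$.

When an item joins a block and raises its load above the size of its slot, the block is \emph{closed}. It is then cut into intervals $X$ with $\eta\le\mu(X)\le3\eta$. To do so, repeatedly remove the shortest prefix with $\mu\ge\eta$, and add what is left to the last interval. Each new block $X$ receives a new slot of size $\ell(X)+\mu(X)\in[\eta,6\eta]$. Slots are assigned to bins by Next Fit. Finally, the new item is placed in the slot of the block that now contains it. The items in a slot never have a load larger than its size, so the packing is feasible.

For a block, let $\ell_0,g_0,\mu_0$ be its values at creation. Let $\ell_1,g_1,\mu_1$ be its values when it is closed, including the item that closes it, or at the end of the input. Its \emph{charge} is the size of its slot plus $g_1$. The small items cost at most $1$ plus the total charge divided by $1-6\eta$. If the initial block is never closed, they cost at most $1+M$, so assume that it is closed.

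A block other than the initial one has charge $2\mu_0+(g_1-g_0)$. If it survives to the end, this is at most $2\mu_1$, and $\mu_1\ge\eta$. If it is closed, then $\ell_1-\ell_0>\mu_0$. Its charge is then at most $2(\mu_1-\mu_0)$, and $\mu_1-\mu_0\ge\eta$. These last two bounds also hold for the initial block.

By (O2), the nodes that a block shares with other small items contribute at most $2\delta$ to its value of $\mu$. Hence $\sum(\mu_1-2\delta)\le M$ over the surviving blocks. Now take a node that contributes to $\mu_1-\mu_0$ for a closed block and is not shared when the block is closed. The first small item to activate this node joined that block on arrival. The node therefore plays this role for only one block, and $\sum(\mu_1-\mu_0-2\delta)\le M$ over the closed blocks. The total charge is thus at most $4M/(1-2\delta/\eta)$.

In both cases, adding the cost of the large items gives the stated bound.
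\end{proof}

\begin{proposition}\label{prop:lightlower}
For every $\delta>0$, every deterministic online algorithm has asymptotic ratio at least $2$ on $\delta$-light BPPS instances, and at least $4$ on $\delta$-light BPPNS instances. This holds even with unit-weight items and zero setup costs.
\end{proposition}

\begin{proof}
Suppose that the asymptotic ratio of an algorithm is less than $R$, where $R<2$ in the first case and $R<4$ in the second. We release unit-weight items in rounds. We first choose $\varepsilon>0$ small in terms of $R$, with $1/\varepsilon$ an integer. We then fix the capacity $d$, and finally a large integer $N$.

\emph{One level of classes.} There are $N$ classes of setup weight $L:=1/\varepsilon$, and $d\ge L/\min\{\delta,\varepsilon\}$. Let $S:=NL$. In each round we take the classes in turn. For each class we release items until one of them is placed in a bin where the class was absent. Let $V_j$ be the number of items after round $j$, so that $V_1=N$.

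Packing class after class by Next Fit loses at most $2L+1$ units of capacity per bin. The optimum after round $j$ thus uses at most $(1+O(\varepsilon))(S+V_j)/d+1$ bins, and at least $S/d$. For small $\varepsilon$ and large $N$, the bins of the algorithm then have total capacity at most $R(S+V_j)$. Each class is present in $j$ bins, so the free capacity is at most
\[
\Phi_j:=R(S+V_j)-jS-V_j .
\]
In particular $\Phi_j\ge0$. All but $N=\varepsilon S$ items of round $j+1$ enter bins opened before that round. Hence $V_{j+1}-V_j\le\Phi_j+\varepsilon S$, and
\[
\Phi_{j+1}-\Phi_j\le(R-1)(\Phi_j+\varepsilon S)-S .
\]
We have $\Phi_1\le(1+\varepsilon)S$, and we may assume $(R-1)(1+2\varepsilon)<1$. By induction, $\Phi_j$ decreases by at least $(1-(R-1)(1+2\varepsilon))S$ in every round. It eventually becomes negative, a contradiction.

\emph{Arbitrary depth.} Assume $10\varepsilon\le1-R/4$, and set
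\[
H:=7/\varepsilon^3,\qquad L:=\varepsilon^{-(H+1)},\qquad d\ge2L(1+\varepsilon)^H/\min\{\delta,\varepsilon\}.
\]
We start $N$ disjoint chains, each with one class of setup weight $L$ and one item. The \emph{length} of a chain is its total setup weight. To \emph{extend} a chain, we add below its last class a new class, of weight $\varepsilon$ times the current length, and release one item in it.

We shall extend each chain at most $H$ times. All setup weights are then integers of size at least $1/\varepsilon$, the instance is $\delta$-light, and each chain with its items has load at most $\varepsilon d$. If $W$ is the total length, the optimum uses at most $(1+O(\varepsilon))W/d+1$ bins. As before, we may assume that the bins of the algorithm have total capacity at most $RW$ once all chains are started. Let $U$ be their total load and $u:=U/W$, so that $1\le u\le R$.

Consider a round that starts with the values $W,U,u$ and ends with $W',U',u'$. At the start all chains are \emph{waiting}. In each step of the round we extend every waiting chain once. A chain stops waiting when its new item enters a bin that held no item of the chain. The round ends after the first step that leaves waiting chains of total length at most $\varepsilon W$.

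Let $G$ be the total weight of the extensions of this round after which the chain was still waiting. They use up capacity in bins opened before the round, so
\[
G\le RW-U\le3W .
\]
Every step but the last adds more than $\varepsilon^2W/(1+\varepsilon)$ to $G$. The round therefore has at most $7/\varepsilon^2$ steps. The other extensions, at most one per chain, weigh at most $\varepsilon W'$. A chain that stops waiting adds its whole length to the load of a bin. Hence
\[
(1-\varepsilon)W'\le W+G,\qquad U'\ge U+G+(1-\varepsilon)W'.
\]
Since $U\ge W$, the quotient $(U+G)/(W+G)$ is non-increasing in $G$. It follows that
\[
u'\ge(1-\varepsilon)\Bigl(1+\frac{U+G}{W+G}\Bigr)\ge(1-\varepsilon)\Bigl(1+\frac{R}{R+1-u}\Bigr).
\]
With $t:=u-1\in[0,R-1]$,
\[
1+\frac{R}{R+1-u}-u=\frac{t^2-Rt+R}{R-t}\ge\frac{R-R^2/4}{R}\ge10\varepsilon .
\]
Thus $u'\ge(1-\varepsilon)(u+10\varepsilon)\ge u+5\varepsilon$. Within $1/\varepsilon$ rounds, and so within $H$ steps, $u$ exceeds $R$. This is a contradiction.
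\end{proof}

\section{Conclusions}\label{sec:conclusions}

Although the classical online rules fail on the BPPS, the problem admits a constant competitive ratio. The same is true for setup hierarchies of any fixed depth, with arbitrary weights and costs. As the depth $h$ grows, the best ratio is $\Theta(\alpha(h))$, with or without randomization. In the limit of light setups, the best deterministic asymptotic ratio is $2$ for one level of classes and $4$ for unrestricted depth.

The constant hidden in Theorem~\ref{thm:main} is large, and we have not tried to reduce it. The exact online ratio of the BPPS with unrestricted setups remains open. For light setups, we do not know the exact deterministic ratio at a fixed depth $h\ge2$, nor how much randomization helps.

\begin{thebibliography}{99}\small

\bibitem[Alon and Schieber(1987)]{AS87}
N.~Alon and B.~Schieber. Optimal preprocessing for answering on-line product queries. Technical report, Tel Aviv University, 1987.

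\bibitem[Baldacci et~al.(2025a)]{BPPSa}
R.~Baldacci, F.~Ciccarelli, S.~Coniglio, V.~Dose and F.~Furini. The bin packing problem with setups: Formulations, structural properties and computational insights. arXiv:2509.10075, 2025.

\bibitem[Baldacci et~al.(2025b)]{BPPSb}
R.~Baldacci, F.~Ciccarelli, S.~Coniglio, V.~Dose and F.~Furini. A tight 2-approximation algorithm for the bin packing problem with setups. arXiv:2512.24785, 2025.

\bibitem[Balogh et~al.(2018)]{BBDEL18}
J.~Balogh, J.~B\'ek\'esi, G.~D\'osa, L.~Epstein and A.~Levin. A new and improved algorithm for online bin packing. In \emph{Proc.\ ESA}, 2018.

\bibitem[Balogh et~al.(2019)]{BBDSS19}
J.~Balogh, J.~B\'ek\'esi, G.~D\'osa, J.~Sgall and R.~van Stee. The optimal absolute ratio for online bin packing. \emph{Journal of Computer and System Sciences}, 102, 2019.

\bibitem[Balogh et~al.(2021)]{BBDEL21}
J.~Balogh, J.~B\'ek\'esi, G.~D\'osa, L.~Epstein and A.~Levin. A new lower bound for classic online bin packing. \emph{Algorithmica}, 83, 2021.

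\bibitem[Bansal et~al.(2009)]{BLS09}
N.~Bansal, Z.~Liu and A.~Sankar. Bin-packing with fragile objects and frequency allocation in cellular networks. \emph{Wireless Networks}, 15, 2009.

\bibitem[Bayer and McCreight(1972)]{BM72}
R.~Bayer and E.~McCreight. Organization and maintenance of large ordered indexes. \emph{Acta Informatica}, 1, 1972.

\bibitem[Chan et~al.(2007)]{CCYZZ07}
W.-T.~Chan, F.~Y.~L.~Chin, D.~Ye, G.~Zhang and Y.~Zhang. Online bin packing of fragile objects with application in cellular networks. \emph{Journal of Combinatorial Optimization}, 14(4):427--435, 2007.

\bibitem[Chrobak and Kenyon-Mathieu(2006)]{CK06}
M.~Chrobak and C.~Kenyon-Mathieu. Competitiveness via doubling. \emph{SIGACT News}, 37(4), 2006.

\bibitem[Dufay et~al.(2023)]{DMZ23}
M.~Dufay, C.~Mathieu and H.~Zhou. An approximation algorithm for distance-constrained vehicle routing on trees. In \emph{Proc.\ STACS}, 2023. arXiv:2210.03811.

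\bibitem[Epstein et~al.(2010)]{EIL10}
L.~Epstein, C.~Imreh and A.~Levin. Class constrained bin packing revisited. \emph{Theoretical Computer Science}, 411, 2010.

\bibitem[Nagarajan and Ravi(2012)]{NR12}
V.~Nagarajan and R.~Ravi. Approximation algorithms for distance constrained vehicle routing problems. \emph{Networks}, 59(2):209--214, 2012.

\bibitem[Rampersaud and Grosu(2017)]{RG17}
S.~Rampersaud and D.~Grosu. Sharing-aware online virtual machine packing in heterogeneous resource clouds. \emph{IEEE Transactions on Parallel and Distributed Systems}, 28(7):2046--2059, 2017.

\bibitem[Shachnai and Tamir(2004)]{ST04}
H.~Shachnai and T.~Tamir. Tight bounds for online class-constrained packing. \emph{Theoretical Computer Science}, 321, 2004.

\bibitem[Sindelar et~al.(2011)]{SSS11}
M.~Sindelar, R.~K.~Sitaraman and P.~Shenoy. Sharing-aware algorithms for virtual machine colocation. In \emph{Proc.\ SPAA}, pages 367--378, 2011.

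\bibitem[Twigg and Xavier(2015)]{TX15}
A.~Twigg and E.~C.~Xavier. Locality-preserving allocations problems and coloured bin packing. arXiv:1508.03992, 2015.

\bibitem[Yao(1982)]{Yao82}
A.~C.~Yao. Space-time tradeoff for answering range queries. In \emph{Proc.\ STOC}, 1982.

\end{thebibliography}

\appendix
\section{Notation summary}

\begin{center}\small
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$d$, $r$ & Capacity and cost of a bin\\
$\items$, $n$, $h$ & Set of items, number of items, depth of the hierarchy\\
$s_v$, $f_v$ & Weight and cost of node $v$\\
$T(S)$, $\ell(S)$, $f(S)$ & Nodes activated by $S$, their total weight, their total cost\\
$A_k$, $\alpha$ & Ackermann functions and inverse Ackermann function\\
$\prec$ & Depth-first order of the items\\
\midrule
$W(\sigma,x)$ & Weight of the objects of $\sigma$ with fragility at most $x$\\
$q(\sigma)$ & Smallest $x$ with $W(\sigma,x)>P$\\
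$\rho(v)$, $\varphi(v)$ & Residual capacity at $v$, and its value rounded down to a power of two\\
$\omega(u)$ & Weight of the subtree rooted at $u$\\
$D(I)$ & Bound on the number of distinct fragilities along a spine\\
$\items_j$, $b_j$, $p_j$ & Group $j$, its minimum number of bins, its final number of blocks\\
\midrule
$\delta$ & Bound on the scaled setup weight and cost above an item\\
$g(S)$, $\mu(S)$ & Scaled setup cost of $S$, and its sum with the scaled load\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
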